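# One Joint Forecast for Every Linear Combination: The Price of Coherence in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods can calibrate each component of an $N$-variate time series under arbitrary distribution shift. Decisions, however, often depend on totals, contrasts and portfolios, for which component-wise calibration gives no guarantee. We ask when a single joint predictive distribution can have long-run coverage and vanishing average regret for every linear combination at once. We show that, at any sufficiently small fixed tolerance, $\Theta(N)$ rounds are necessary and sufficient. The lower bound holds for all randomized forecasters. It is caused by coherence alone, since separate forecasts for separate combinations need only $O(1)$ rounds. The dependence on $N$ disappears if the miscoverage level $\alpha$ is relaxed to $2\alpha$: an average of exponentially weighted empirical distributions meets this target on every sequence, for every bounded function of the series. The factor two is optimal among all lag-weighted forecasts. The lower bound rests on a structural result: a strictly triangular, nearly doubly stochastic matrix cannot behave like an orthogonal projection, even on bounded vectors.

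## 1 Introduction

Multivariate forecasts are often shared by users with different questions. One needs the load on a single sensor, another the total along a route, and a third the difference between two regions.

Online conformal prediction provides long-run coverage for a scalar target on arbitrary sequences (Gibbs & Candès, 2021). For multivariate targets, Anonymous (2026) observed that good average coverage can conceal badly covered components. Their method, BaCR, pairs a recalibrated quantile model with trackers for each component, and is assessed on the components that turn out to be hardest.

The same concern applies to component-wise coverage itself. Suppose all $N$ residuals are identical, while the forecast has the correct marginals but treats them as independent. Every component is then calibrated, yet the predicted spread of their average is too small by a factor $\sqrt N$.

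One could run a separate tracker for each linear combination. The resulting quantiles need not belong to any joint distribution, so they cannot supply common scenarios. We therefore require a *coherent* forecast: one distribution per round, from which all users read their intervals.

Our contributions are the following.

- We construct a coherent forecaster with asymptotically nominal coverage for every linear combination. Its regret in every direction is $O(N\log T)$, including against a pretrained joint model (Theorem 1).
- We prove that every coherent forecaster with small regret needs $\Omega(N)$ rounds to approach nominal coverage (Theorem 2). This is the main result.
- We give an explicit forecaster whose miscoverage is asymptotically at most $2\alpha$, at a rate independent of the dimension (Theorem 3). No choice of lag weights improves the factor two (Theorem 4).

## 2 Related Work

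**Online Conformal Prediction.** Scalar trackers were developed by Gibbs & Candès (2021) and Angelopoulos et al. (2023). Gui et al. (2026) and Liang et al. (2026) determine the statistical cost of long-run coverage. Ding et al. (2025), Ochoa Rivera & Tewari (2026) and Liu et al. (2026) enforce coherence across the *levels* of one target. We study coherence across *targets*. Barber et al. (2023) bound the coverage loss of weighted quantiles by a distance from exchangeability, whereas Theorem 3 needs no such distance to be small.

**Calibrated Distributional Forecasts.** Checking a joint forecast through scalar summaries is standard practice (Allen et al., 2024). Forecasts that pass prescribed tests on arbitrary sequences go back to Levin (1976) and Vovk et al. (2005); see also Marx et al. (2025). Theorem 1 is an application of this method. To our knowledge, it was not known that coherence forces a dependence on the dimension.

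**Multiple Time Scales.** Spreading weight over many scales appears in selective prediction (Drucker, 2013; Qiao & Valiant, 2019), in high-dimensional calibration (Peng, 2025), and in the harmonic weights of Fishelson & Mohri (2026). Charikar et al. (2007) and Guruswami et al. (2008) use it to build acyclic graphs that look symmetric under every coarse ordering. Theorem 3 combines this idea with a counting argument of the kind behind the factor two in jackknife+ (Barber et al., 2021).

## 3 Problem Setup

**Online Joint Forecasting.** Let $R_t=Y_t-\widehat Y_t$ be the residual vector of any point forecaster. We assume that it lies in a known compact set $\mathcal Y\subset\mathbb R^N$. Before $R_t$ is revealed, a *joint forecaster* announces a probability distribution $P_t$ on $\mathbb R^N$. It may use past observations and independent randomness.

**Directional Coverage.** A *direction* is an affine map $u:\mathbb R^N\to\mathbb R$ with $u(\mathcal Y)\subset[0,1]$. Each linear combination becomes a direction after rescaling by its own range, so the components need no common scale. Define

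$$q_t(u,\alpha)=\inf\{z:P_t(u>z)\le\alpha\},$$

$$\mathrm{Miss}_T(u,\alpha,\varepsilon)=\#\{t\le T:u(R_t)>q_t(u,\alpha)+\varepsilon\}.$$

The margin $\varepsilon>0$ is the resolution at which endpoints are reported. Two-sided intervals are obtained from $u$ and $1-u$, each at level $\alpha/2$.

**Efficiency.** Very wide forecasts cover trivially, so we also score the forecast by

$$\mathrm{CRPS}(P,u,y)=\int_0^1\big(P(u\le z)-\mathbf 1\{u(y)\le z\}\big)^2dz.$$

For $P$ supported on $\mathcal Y$, this is twice the pinball loss integrated over all levels. It then also equals

$$\mathbb E|u(X)-u(y)|-\tfrac12\mathbb E|u(X)-u(X')|,\tag{1}$$

where $X,X'$ are independent draws from $P$ (Gneiting & Raftery, 2007). The regret in direction $u$ is

$$\mathrm{Reg}_T(u)=\sum_{t\le T}\mathrm{CRPS}(P_t,u,R_t)-\inf_Q\sum_{t\le T}\mathrm{CRPS}(Q,u,R_t).$$

## 4 Methodology

**Overview.** We use two deterministic forecasters, both supported on $\mathcal Y$. The first reacts to errors in all directions. The second uses no coverage feedback.

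**Test-balancing Forecaster.** Let $B_t$ be a reference forecast on $\mathcal Y$, such as the output of a frozen model. Let $E_t$ be the empirical distribution of $R_1,\dots,R_{t-1}$, with $E_1$ an arbitrary distribution on $\mathcal Y$.

For each $k\ge1$, put $r=2^{-k}$. In the supremum norm on $\mathcal Y$, the directions form a ball of radius $1/2$ in dimension at most $N+1$. They therefore have an $r$-net $\mathcal N_k$ of size at most $2^{(k+1)(N+1)}$.

Write $[x]$ for $x$ clipped to $[0,1]$. For $v\in\mathcal N_k$ and $a,\lambda\in\{r,2r,\dots,1\}$, set

$$p(P,y)=\int\Big[1+\frac{v(x)-v(y)}r\Big]dP(x),\qquad \chi(P,y)=\Big[1+\frac{a-p(P,y)}r\Big].$$

The tests at scale $k$ are

$$g_t(P,y)=\lambda\chi(P,y)-(e^\lambda-1)(a+r),\tag{2}$$

$$g_t(P,y)=\mathrm{CRPS}(P,v,y)-\mathrm{CRPS}(G_t,v,y),\qquad G\in\{B,E\}.\tag{3}$$

There are at most $2^{(k+1)(N+3)}$ of them. Each receives initial weight $\omega_1(g)=2^{-(k+1)(N+4)}$, so the total weight is at most one.

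> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. Choose $P_t$ such that $\sum_g\omega_t(g)\big(e^{g_t(P_t,y)}-1\big)\le0$ for all $y\in\mathcal Y$.
> 2. Observe $R_t$ and set $\omega_{t+1}(g)=\omega_t(g)e^{g_t(P_t,R_t)}$.

Appendix A.1 shows that step 1 is always feasible.

**Multi-rate Forecaster.** Fix an integer $J\ge1$, and let $\eta_j=2^{-J-j}$ for $j=1,\dots,J$. Starting from any distributions on $\mathcal Y$, set

$$P^j_{t+1}=(1-\eta_j)P^j_t+\eta_j\delta_{R_t},\qquad P_t=\frac1J\sum_{j=1}^JP_t^j.\tag{4}$$

A scenario is generated by drawing a random lag and returning the residual vector at that lag. This is an example of a *lag-weighted forecast*. Such a forecast fixes a probability vector $(w_k)_{k\ge1}$, gives mass $w_k$ to $R_{t-k}$ for each $k<t$, and places the remaining mass arbitrarily.

## 5 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1 (Nominal coverage in every direction).** *For every sequence, every $T$, every direction $u$, every $\alpha\in(0,1)$ and all $\varepsilon,\gamma\in(0,1]$, Algorithm 1 satisfies*

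$$\mathrm{Miss}_T(u,\alpha,\varepsilon)\le(\alpha+\gamma)T+\frac{4(N+4)}\gamma\log_2\frac{32}{\varepsilon\gamma},$$

$$\mathrm{Reg}_T(u)\le(N+6)\log_2(8T).$$

*The regret bound also holds against the reference forecasts $B_t$.*

With $\varepsilon=1/T$, the excess miscoverage is $O(\sqrt{N\log(2T)/T})$. The next theorem shows that a number of rounds proportional to $N$ is unavoidable.

**Theorem 2 (The price of coherence).** *For every $\alpha\in(0,1)$ there is $\delta>0$ with the following property. Let $1\le T\le\delta N$, and let the $R_t$ be independent and uniform on the standard basis $\mathcal Y=\{e_1,\dots,e_N\}$. Then every randomized joint forecaster, with arbitrary support in $\mathbb R^N$, satisfies*

$$\sup_u\mathbb E\,\mathrm{Reg}_T(u)>\delta T\qquad\text{or}\qquad\mathbb E\sup_u\mathrm{Miss}_T(u,\alpha,\delta)>(\alpha+\delta)T.$$

The number of directions does not explain this bound. Applying Theorem 1 separately to each scalar series $u(R_t)$, with $N=1$, gives coverage and low regret for all $u$ simultaneously, at rates free of the dimension. Theorem 2 shows that no such family of forecasts can come from one joint distribution.

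The proof first shows that low regret forces the forecast to be nearly a distribution on $\mathcal Y$. Nominal coverage then forces its weights on past observations to act like an orthogonal projection. Finally, we show that this is impossible for weights that only look backward in time.

**Theorem 3 (Dimension-free coverage at level $2\alpha$).** *Let $\varepsilon\in(0,1]$ and $\ell=\lceil\log_2(1+1/\varepsilon)\rceil$. For every sequence, every $T$, every $\alpha\in(0,1)$ and every measurable $u:\mathcal Y\to[0,1]$, the forecaster (4) satisfies*

$$\mathrm{Miss}_T(u,\alpha,\varepsilon)\le\Big(2\alpha+\frac{7\ell}J\Big)T+2\cdot4^J,\qquad \mathrm{Reg}_T(u)\le2^{-J}T+4^J.$$

The function $u$ may be nonlinear and chosen in hindsight. Taking $J=\lfloor\frac13\log_2T\rfloor$ gives miscoverage at most $2\alpha+O(\ell/\log T)$ and regret $O(T^{2/3})$.

**Theorem 4 (The factor two is optimal for lag weights).** *For $\alpha\in(0,1/2]$ and $\zeta\in(0,2\alpha)$, there is $\varepsilon>0$ with the following property. For every lag-weighted forecast, some sequence in $\mathcal Y=[0,1]$ satisfies*

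$$\limsup_{T\to\infty}\frac{\mathrm{Miss}_T(\mathrm{id},\alpha,\varepsilon)}T\ge2\alpha-\zeta.$$

The margin $\varepsilon$ does not depend on the weights, so Theorems 3 and 4 match.

**Remark 1 (Three regimes).** Fix $\alpha<1/2$ and a sufficiently small tolerance $\delta$, used for both the margin and the average regret. The worst-case number of rounds needed to serve all directions is as follows.

| Forecast | Miscoverage | Rounds needed |
|---|---|---|
| Separate for each direction | $\alpha+\delta$ | $O(1)$ |
| One joint distribution | $\alpha+\delta$ | $\Theta(N)$ |
| One joint distribution | $2\alpha+\delta$ | $O(1)$ |

**Remark 2 (Limitations).** Our proof of Theorem 2 gives only a very small $\delta$. For arbitrary joint forecasters, the best dimension-free factor lies in $(1,2]$; we prove that it equals two only for lag weights. Algorithm 1 is not computationally efficient. The forecaster (4) is efficient, but its bound approaches $2\alpha$ slowly. All results assume that $R_t$ is observed before the next forecast.

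## 6 Conclusion

One joint forecast can be calibrated for every linear combination of a multivariate series under arbitrary shifts. Coherence raises the number of rounds needed for nominal coverage from a constant to the order of the dimension. Allowing twice the miscoverage removes this dependence.

## A Theoretical Analysis

For a matrix $W=(w_{ts})$ and index sets $A,B$, write $w(A,B)=\sum_{t\in A,s\in B}w_{ts}$.

### A.1 Proof of Theorem 1

**Validity of the Tests.** We claim that every test satisfies

$$\int e^{g_t(P,y)}dP(y)\le1\quad\text{for every distribution }P\text{ on }\mathcal Y.\tag{5}$$

For (2), we have $p(P,y)\ge P(v\ge v(y))$. Under $y\sim P$, the event $p<a+r$ thus has probability at most $a+r$, so $\mathbb E\chi\le a+r$. The inequality $e^{\lambda\chi}\le1+(e^\lambda-1)\chi$ gives (5).

For (3), let $Z\sim\mathrm{Bernoulli}(p)$ and $b\in[0,1]$. Then

$$(p-Z)^2-(b-Z)^2=-(b-p)^2+2(b-p)(Z-p).$$

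By Hoeffding's lemma, the exponential of this quantity has mean at most $e^{-(b-p)^2/2}\le1$. Jensen's inequality over the threshold $z\in[0,1]$ gives (5).

**Feasibility.** We use the inequality of Fan (1972). Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose $\Phi:K\times K\to\mathbb R$ is continuous in its first argument and concave in its second, and $\Phi(P,P)\le0$ for all $P$. Then some $P$ satisfies $\Phi(P,Q)\le0$ for all $Q$.

Take $K$ to be the distributions on $\mathcal Y$ with the weak topology, and

$$\Phi(P,Q)=\sum_g\omega_t(g)\int\big(e^{g_t(P,y)}-1\big)dQ(y).$$

The tests are uniformly bounded and jointly continuous, using (1) for the tests (3). By (5), Fan's inequality applies, and $Q=\delta_y$ gives step 1.

The total weight therefore never exceeds one. Every test at scale $k$ consequently satisfies

$$\sum_{t\le T}g_t(P_t,R_t)\le(k+1)(N+4).\tag{6}$$

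**Coverage.** Choose powers of two $r\in(\varepsilon\gamma/16,\varepsilon\gamma/8]$ and $\lambda\in(\gamma/4,\gamma/2]$. Let $a=r\lceil\alpha/r\rceil$, and take $v$ in the net within $r$ of $u$.

Suppose round $t$ is a miss. If $v(x)>v(R_t)-r$, then $u(x)>u(R_t)-3r>q_t(u,\alpha)$. Hence $p(P_t,R_t)\le\alpha$ and $\chi=1$. Using (6) and $e^\lambda-1\le\lambda(1+\lambda)$,

$$\mathrm{Miss}_T(u,\alpha,\varepsilon)\le(1+\lambda)(\alpha+2r)T+\frac{(k+1)(N+4)}\lambda.$$

The claim follows because $(1+\lambda)(\alpha+2r)\le\alpha+\lambda+4r\le\alpha+\gamma$.

**Regret.** Take $k=\lceil\log_2(2T)\rceil$. By (1), replacing $u$ by its net point changes each score by at most $3r$. By (6), the regret against either $(B_t)$ or $(E_t)$ is at most $(N+4)\log_2(8T)+3$.

For binary $z_t$ with running means $\bar z_t$, and any $\bar z_0\in[0,1]$, the update formula for a sum of squares gives

$$\sum_t(\bar z_{t-1}-z_t)^2-\min_c\sum_t(c-z_t)^2=\sum_t\frac{(\bar z_{t-1}-z_t)^2}t\le1+\ln T.$$

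Integrating over thresholds bounds the regret of $(E_t)$ by $1+\ln T$. Adding the two bounds completes the proof. ∎

### A.2 Proof of Theorem 2

**Causal Weights Are Far from Projections.** In operator norm, nilpotent matrices are bounded away from nonzero orthogonal projections by a classical spectral argument. Coverage controls only averages against bounded vectors, and such control ignores small sets of rows. We need the following stronger statement.

**Lemma 1.** *Let $\delta_0=10^{-10}$. No nonnegative, strictly lower triangular $n\times n$ matrix $W$ with row and column sums at most one satisfies both $\sum_{t,s}w_{ts}\ge(1-\delta_0)n$ and*

$$|\langle Wf,g-Wg\rangle|\le\delta_0n\qquad\text{for all }f,g\in[-1,1]^n.\tag{7}$$

*Proof.* Suppose $W$ does. Define

$$\mathcal E(h)=\sum_{t,s}w_{ts}(h_t-h_s)^2\le2\langle h,h-Wh\rangle.$$

Taking $g=Wf$ in (7), and separately exchanging $f$ and $g$, gives

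$$\mathcal E(Wf)\le2\delta_0n,\qquad|\langle Wf,g\rangle-\langle f,Wg\rangle|\le2\delta_0n.\tag{8}$$

*Step 1: removing exceptional sets.* Put $\tau=10^{-5}$. Call a nonempty set $S$ *bad* if at least one of the following holds:

- (i) $\mathcal E(W\mathbf 1_S)>\tau|S|$;
- (ii) $S$ splits into an earlier part $B$ and a later part $A$ with $w(A,B)>\tau|S|$.

Take a maximal family of disjoint bad sets $S_i$, and independent uniform signs $\sigma_i$.

Apply the first bound in (8) to $f=\sum_i\sigma_i\mathbf 1_{S_i}$, summed over the sets of type (i). Taking expectations gives $\sum_i\mathcal E(W\mathbf 1_{S_i})\le2\delta_0n$.

Apply the second bound to $f=\sum_i\sigma_i\mathbf 1_{B_i}$ and $g=\sum_i\sigma_i\mathbf 1_{A_i}$, summed over the sets of type (ii). Triangularity gives $w(B_i,A_i)=0$, so taking expectations gives $\sum_iw(A_i,B_i)\le2\delta_0n$.

The family thus covers at most $4\tau n$ indices. The set $G$ of remaining indices has no bad subset.

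*Step 2: choosing a core.* Choose $C\subset G$ to maximize $w(C,C)-0.9|C|$. The maximum is positive, because $w(G,G)\ge(1-\delta_0-8\tau)n$. Comparing $C$ with $C\setminus Z$ shows that

$$w(Z,Z)+w(Z,C\setminus Z)+w(C\setminus Z,Z)\ge0.9|Z|\qquad\text{for all }Z\subset C.\tag{9}$$

Let $S\subset C$ be a nonempty set of smallest size with $w(S,S)\ge|S|/2$. One exists because $C$ qualifies. Since $W$ has zero diagonal, $|S|\ge2$.

*Step 3: finding a denser set of comparable size.* Let $h=W\mathbf 1_S\in[0,1]^n$ and $Z_\theta=\{t:h_t>\theta\}$. Since $\sum_{t\in S}h_t\ge|S|/2$, at least a third of $S$ has $h_t\ge1/4$. Since $\sum_th_t\le|S|$, we have $|Z_{1/8}|\le8|S|$.

The pairs $(t,s)$ meeting $Z_{1/8}$ therefore have total weight at most $16|S|$. As $S$ is not bad, Cauchy–Schwarz gives

$$\int_{1/8}^{1/4}\big(w(Z_\theta,Z_\theta^c)+w(Z_\theta^c,Z_\theta)\big)d\theta\le\sqrt{16|S|\,\mathcal E(h)}\le4\sqrt\tau\,|S|.$$

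For some $\theta\in[1/8,1/4)$, the integrand is at most $32\sqrt\tau|S|$. Put $Z=Z_\theta\cap C$. Then $|S|/3\le|Z|\le8|S|$, and (9) yields

$$w(Z,Z)\ge(0.9-96\sqrt\tau)|Z|.$$

*Step 4: splitting in time.* Cut $Z$ into at most 16 consecutive nonempty pieces, each of size at most $|S|-1$. Since $Z$ is not bad, each of the at most 15 cuts is crossed by weight at most $\tau|Z|$. The total weight inside the pieces is at least

$$(0.9-96\sqrt\tau-15\tau)|Z|>|Z|/2.$$

Some piece $S'$ therefore has $w(S',S')>|S'|/2$. This contradicts the minimality of $S$. ∎

**Scenarios Must Resemble Outcomes.** The next lemma is an elementary relative of the theorem of Friedgut et al. (2002).

**Lemma 2.** *Let $b$ have independent $\mathrm{Bernoulli}(1/3)$ coordinates. Consider a sequence of deterministic vectors $x$, of any dimensions. If $\sum_ix_i\to1$ and $\mathrm{dist}(\langle b,x\rangle,\{0,1\})\to0$ in probability, then $\|x-e_{\iota(x)}\|_2\to0$. Here $\iota(x)$ is the first index of a largest coordinate.*

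*Proof.* The variable $Z=\langle b,x\rangle$ is tight, and its mean tends to $1/3$. Its fourth central moment is at most an absolute constant times its squared variance. By the Paley–Zygmund inequality, the variance is bounded, and hence so is the fourth moment.

Thus $Z$ converges to $\mathrm{Bernoulli}(1/3)$ together with its first three moments. The second and third cumulants of this law are nonzero, so $\sum_ix_i^2\to1$ and $\sum_ix_i^3\to1$. Since $\sum_ix_i^3\le(\max_ix_i)\sum_ix_i^2$, we get $\max_ix_i\to1$, and the claim follows. ∎

**Proof of the Theorem.** Suppose the theorem fails. Then there is a sequence of instances and forecasters with $\delta\to0$ and $T\le\delta N$, for which both displayed inequalities fail. In particular, $N\to\infty$. All limits below are along this sequence.

Write $R_t=e_{I_t}$. The *transcript* consists of all the $I_t$ and $P_t$. Let $t$ be a uniformly random round and, given the transcript, draw $X\sim P_t$. Each $v\in[0,1]^N$ defines a direction $u_v(x)=\langle v,x\rangle$.

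*Step 1: consequences of low regret.* Let $F_v$ be the empirical distribution function of the coordinates of $v$. Since $R_t$ is independent of $P_t$, comparison with the uniform distribution on $\mathcal Y$ gives, for every fixed $v$,

$$\mathbb E\int_0^1\big(P_t(u_v\le z)-F_v(z)\big)^2dz\le\delta.\tag{10}$$

Taking $v\equiv1/3$ shows that $\sum_iX_i\to1$ in probability.

Next average (10) over $v=(\mathbf 1+b)/3$, where $b$ is as in Lemma 2 and independent of everything else. Given $(b,P_t)$, the law of $\langle b,X\rangle$ then converges weakly to $\mathrm{Bernoulli}(1/3)$, in probability. Conditioning on $X$ and applying Lemma 2 gives

$$\|X-e_{\iota(X)}\|_2\to0,\qquad\sum_iX_i\to1\qquad\text{in probability}.\tag{11}$$

Set $\pi_t(i)=P_t(\iota(X)=i)$. By (11), $\langle b,X\rangle-b_{\iota(X)}\to0$ in probability. Hence the bounded variable $\sum_i\pi_t(i)b_i$ tends to $1/3$. Its variance is $\frac29\mathbb E\|\pi_t\|_2^2$, so

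$$\mathbb E\|\pi_t\|_2^2\to0.\tag{12}$$

Let $D$ be the set of rounds at which an index appears for the first time. Define a matrix indexed by $D$ by

$$w_{ts}=\pi_t(I_s)\mathbf 1\{s<t\}.$$

It is nonnegative and strictly lower triangular, with row sums at most one. Since $I_t,\dots,I_T$ are uniform and independent of $P_t$ and the past,

$$\Pr(t\notin D)\le\delta,\qquad\mathbb E\,\pi_t(\{I_t,\dots,I_T\})\le\delta.\tag{13}$$

*Step 2: a family of directions.* Put $\bar\alpha=\min(\alpha,1-\alpha)$. For $|\phi|\le1$ and $|\psi|\le1/2$, define a law $\mu_{\phi,\psi}$ on $[0,1]$ whose upper tail is

$$H_{\phi,\psi}(z)=\alpha+\bar\alpha\Big(\frac\phi{100}-(1+\psi)\big(z-\tfrac12\big)\Big),\qquad z\in[0.45,0.55].$$

Place the remaining lower and upper masses at $1/4+\theta$ and $3/4+\theta$. At $\theta=0$, the mean is $m_0+\bar\alpha\phi/200$, where $m_0=1/4+\alpha/2$. The two masses total at least $0.9$, so we can choose $|\theta|\le1/100$ to make the mean exactly $m_0$.

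For $\phi\in[-1,1]^D$ and $\psi\in[-1/2,1/2]^D$, define

$$\Lambda(\phi,\psi)=\sum_{s\in D}\Big(\phi_s-\frac{(1+\psi_s)(W\phi)_s}{1+(W\psi)_s}\Big).$$

Given the transcript, choose a maximizer $(\phi,\psi)$ measurably. Then draw the coordinates of $v$ independently of each other and of $(t,X)$. Use the law $\mu_{\phi_s,\psi_s}$ for coordinate $I_s$, $s\in D$, and $\mu_{0,0}$ for every other coordinate.

Given the transcript and $X$, the difference $u_v(X)-v_{\iota(X)}$ has mean $m_0(\sum_iX_i-1)$ and variance at most $\|X-e_{\iota(X)}\|_2^2$. By (11), it tends to zero in probability.

By (12) and (13), for any $z\in[0.45,0.55]$ determined by $t$ and the transcript,

$$\sum_i\pi_t(i)\mathbf 1\{v_i>z\}=H_{(W\phi)_t,(W\psi)_t}(z)+o_P(1).$$

The function on the right has slope at most $-\bar\alpha/2$. It equals $\alpha$ at

$$z_t=\frac12+\frac{(W\phi)_t}{100\,(1+(W\psi)_t)}\in[0.48,0.52].$$

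Evaluating at a small fixed distance on either side of $z_t$ shows that $q_t(u_v,\alpha)-z_t\to0$ in probability. The conditional density of $u_v(R_t)=v_{I_t}$ is bounded near $z_t$. Therefore

$$\frac1T\mathbb E\,\mathrm{Miss}_T(u_v,\alpha,\delta)=\mathbb E\big[H_{\phi_t,\psi_t}(z_t)\mathbf 1\{t\in D\}\big]+o(1)=\alpha+\frac{\bar\alpha}{100\,T}\mathbb E\max\Lambda+o(1).$$

By assumption, the left side is at most $\alpha+\delta$. Since $\Lambda$ is linear in $\phi$, we have $\max\Lambda=\max|\Lambda|$. Also $|D|\ge T/2$ with probability tending to one. We may thus select one transcript per instance such that, with $n=|D|$,

$$\max|\Lambda|\le\zeta n,\qquad 0<\zeta\to0.$$

*Step 3: the contradiction.* Let $c_s$ be the column sums of $W$. Since $\Lambda(\phi,0)=\sum_s\phi_s(1-c_s)$,

$$\sum_s|1-c_s|\le\zeta n.\tag{14}$$

For $f,g\in[-1,1]^D$ and $0<\rho\le1/2$,

$$\Lambda(f,0)-\Lambda(f,\rho g)=\rho\sum_s\frac{(Wf)_s\,(g-Wg)_s}{1+\rho(Wg)_s}.$$

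Hence $|\langle Wf,g-Wg\rangle|\le(2\zeta/\rho+4\rho)n$, which equals $6\sqrt\zeta\,n$ at $\rho=\sqrt\zeta$.

Rescale every column with $c_s>1$ to have sum one. By (14), this changes the bilinear form by at most $3\zeta n$ and leaves total weight at least $(1-\zeta)n$. For small $\zeta$, the resulting matrix contradicts Lemma 1. ∎

### A.3 Proof of Theorem 3

The lag weights of (4) are $w_k=J^{-1}\sum_j\eta_j(1-\eta_j)^{k-1}$. Let $W$ be the $T\times T$ matrix with entries $w_{t-s}$ for $s<t$, and zero otherwise.

**Lemma 3.** *We have $\|W-W^\top\|_{\mathrm{op}}\le12/J$, and $\langle f,Wf\rangle\ge-2^{-J}\|f\|_2^2$ for all real $f$.*

*Proof.* The matrix $W$ is a compression of a convolution on $\ell^2(\mathbb Z)$, so it suffices to bound the Fourier symbol. A single rate $\eta\le1/2$ has symbol $m_\eta(\omega)=\eta/(e^{-i\omega}-1+\eta)$. With $d=|1-e^{i\omega}|$,

$$\operatorname{Re}m_\eta=\frac{\eta(\eta-d^2/2)}{\eta^2+(1-\eta)d^2}\ge-\eta,\qquad|\operatorname{Im}m_\eta|\le\frac{\eta d}{\eta^2+d^2/2}\le\min\Big(\frac d\eta,\frac{2\eta}d\Big).$$

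Over dyadic $\eta$, the last bound forms two geometric series, with total at most $4\sqrt2<6$. Averaging over the $J$ rates proves both claims. ∎

**Coverage.** Let $A$ be the set of misses, assumed nonempty, and put $\theta=|A|/T$. Define labels $h_t=\lfloor u(R_t)/\varepsilon\rfloor$, which have $\ell$ binary digits.

If $t\in A$ and $h_s\ge h_t$, then $u(R_s)>u(R_t)-\varepsilon>q_t(u,\alpha)$. Such $s$ have total weight at most $\alpha$ in row $t$. Since $2\cdot\mathbf 1\{h_s\ge h_t\}\ge1-\operatorname{sgn}(h_t-h_s)$,

$$2\alpha|A|\ge w(A,A)-\sum_{t,s\in A}w_{ts}\operatorname{sgn}(h_t-h_s).\tag{15}$$

The mean lag is at most $4^J$. Thus the row sums of $W$ fall short of one by at most $4^J$ in total, and so do the column sums. Applying Lemma 3 to $f=\mathbf 1_A-\theta\mathbf 1$ gives

$$w(A,A)\ge-2^{-J}|A|+2\theta(|A|-4^J)-\theta^2T=|A|\Big(\theta-2^{-J}-\frac{2\cdot4^J}T\Big).$$

For a binary string $\sigma$, let $A_\sigma$ contain the rounds in $A$ whose label begins with $\sigma$. Group pairs by the longest common prefix of their labels. The signed sum in (15) becomes

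$$\sum_{|\sigma|<\ell}\big\langle\mathbf 1_{A_{\sigma1}},(W-W^\top)\mathbf 1_{A_{\sigma0}}\big\rangle\le\frac{12}J\sum_{|\sigma|<\ell}\frac{|A_\sigma|}2=\frac{6\ell}J|A|.$$

Substituting into (15) gives $\theta\le2\alpha+6\ell/J+2^{-J}+2\cdot4^J/T$. The coverage bound follows because $2^{-J}\le\ell/J$.

**Regret.** Fix a threshold and a rate $\eta$. The forecast probability obeys $p_{t+1}=p_t-\eta(p_t-z_t)$, with $z_t\in\{0,1\}$. For every $c\in[0,1]$,

$$(p_t-z_t)^2-(c-z_t)^2\le2(p_t-z_t)(p_t-c)\le\frac{(p_t-c)^2-(p_{t+1}-c)^2}\eta+\eta.$$

The sum over $t$ is at most $1/\eta+\eta T\le4^J+2^{-J}T$. Integrating over thresholds and using convexity to average over the rates completes the proof. ∎

### A.4 Proof of Theorem 4

We construct a random sequence that rises like a sawtooth at the scales where $w$ is concentrated. Comparisons at the remaining scales are split among many independent digits.

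**Choosing the Scales.** Fix a large integer $M$, and put $L=4\ln M$. For $1\le j<M$, let $k_j$ be the smallest $k$ with $w_1+\dots+w_k\ge j/M$. Any interval of lags containing no $k_j$ has weight at most $1/M$.

Let $\Delta(x)=\min_j|\ln x-\ln k_j|$. By pigeonhole, there is $D\in\{0,L,\dots,(M-1)L\}$ such that the lags with $D<\Delta(k)\le D+L$ have weight at most $1/M$.

The set $\{x>0:\Delta(x)\le D+L/2\}$ is a union of fewer than $M$ disjoint intervals $[a_i,b_i]$. Number them from the largest lags down, and put $a_0=\infty$. They satisfy $M^4\le b_i/a_i\le e^{2M^2L}$. The lags fall into three groups:

- *Near* lags have $\Delta(k)\le D$. Each satisfies $M^2a_i\le k\le b_i/M^2$ for some $i$.
- The set $\Gamma_i$ contains the lags in $(b_i,a_{i-1})$ with $\Delta(k)>D+L$. These satisfy $k\le a_{i-1}/M^2$, and $w(\Gamma_i)\le1/M$.
- All other lags have $D<\Delta(k)\le D+L$ or lie below $k_1$. Their total weight is at most $2/M$.

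**Constructing the Digits.** Independently for each $i$, partition the real line into blocks of length $b_i$, with a uniform offset. Give each block an independent uniform phase $\xi\in[0,1)$. With $m_i=\lceil b_i/a_i\rceil$, set

$$d_i(t)=\big\lfloor m_i\operatorname{frac}(t/b_i+\xi)\big\rfloor,$$

using the phase of the block containing $t$. These digits have three properties:

1. If $k\le a_i/M^2$, then $d_i(t-k)=d_i(t)$, except with probability at most $k(1+m_i)/b_i\le3/M^2$.
2. If $a_i\le k\le b_i/M^2$, then $d_i(t-k)<d_i(t)$, unless a block boundary or a wrap-around intervenes. This has probability at most $2/M^2$.
3. If $k>b_i$, the two digits are independent and uniform. They agree with probability at most $M^{-4}$.

Let $m=\prod_im_i$, which is bounded in terms of $M$ alone. Let $h_t\in\{0,\dots,m-1\}$ be the lexicographic rank of $(d_1(t),d_2(t),\dots)$. Take independent $\beta_t\sim\mathrm{Bernoulli}(\rho)$, $t\in\mathbb Z$, with $\rho=2\alpha-\zeta/2$, and put

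$$R_t=\beta_t(1+h_t)/m.$$

**Counting Misses.** By the three properties and a union bound over the digits,

$$\sum_kw_k\beta_{t-k}\mathbf 1\{h_{t-k}\ge h_t\}\le V_t+U_t,$$

where $U_t\ge0$, $\mathbb EU_t\le5/M$, and

$$V_t=\sum_i\sum_{k\in\Gamma_i}w_k\beta_{t-k}\mathbf 1\{d_i(t-k)>d_i(t)\}.$$

Property 3 gives $\mathbb EV_t\le\rho/2=\alpha-\zeta/4$. Conditioning on the digits and using their independence across $i$ gives

$$\operatorname{Var}V_t\le\sum_i\sum_{k\in\Gamma_i}w_k^2+\sum_iw(\Gamma_i)^2\le\frac2M.$$

By Chebyshev's and Markov's inequalities, we can choose $M$, depending only on $\zeta$, such that

$$\Pr(V_t+U_t>\alpha-\zeta/8)\le\zeta/2.$$

For all large $t$, the arbitrarily placed mass $\sum_{k\ge t}w_k$ is below $\zeta/8$. With probability at least $\rho-\zeta/2=2\alpha-\zeta$, we then have both $\beta_t=1$ and

$$P_t\big((R_t-1/m,\infty)\big)\le\alpha.$$

This event is a miss for every $\varepsilon<1/m$, and such an $\varepsilon$ can be fixed in terms of $M$ alone. Hence $\liminf_T\mathbb E\,\mathrm{Miss}_T/T\ge2\alpha-\zeta$. The reverse Fatou lemma gives a realization with $\limsup_T\mathrm{Miss}_T/T\ge2\alpha-\zeta$. ∎
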